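\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=remark]{remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\MC}{\mathsf{MC}}
\newcommand{\PC}{\mathsf{PC}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{Is Planted Coloring Harder than Planted Clique?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a planted coloring of $G(n,1/2)$ amounts to finding many disjoint planted cliques that cover all the vertices. Kothari, Vempala, Wein and Xu asked whether this is easier than finding a single planted clique. To our knowledge it was not known to be even as easy, because an algorithm for one clique promises nothing on a graph with many.

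We show that it is, up to an arbitrarily small loss in the exponent. For constants $0<\kappa<1/2$ and $\epsilon>0$, any polynomial-time algorithm that finds a planted clique of size $n^{\kappa}$ with constant probability yields a polynomial-time algorithm that exactly recovers a planted coloring with classes of size at least $n^{\kappa+\epsilon}$. The search version of the planted clique conjecture therefore follows from the conjectured hardness of planted coloring below $\sqrt n$. We also reduce recovery of a planted coloring on $n^{1+\epsilon}$ vertices to refuting $q$-colorability of $G(n,1/2)$, and to testing $q$ against $q+1$ planted colors on $n$ vertices.

The proofs rest on a dichotomy. Either planted colorings can be recovered at a slightly larger size, or efficient algorithms see each vertex only through one explicit constant-degree polynomial. In the second case we cancel that polynomial, which hides all the color classes but one.
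\end{abstract}

\section{Introduction}

In the \emph{planted clique} problem~\cite{Jer,Kuc}, a clique on $k$ random vertices is added to $G(n,1/2)$ and the task is to find it. This takes polynomial time when $k=\Omega(\sqrt n)$~\cite{AKS} and is conjectured to be intractable when $k\le n^{1/2-\Omega(1)}$. Many problems have been shown hard by reduction \emph{from} planted clique (e.g.,~\cite{BR,BBH}). Reductions \emph{to} planted clique, which would base the conjecture on the hardness of something else, are scarce. The closest examples we know start from another formulation of the same problem~\cite{HS}, or from a single clique planted in a mildly dependent random graph~\cite{BJ}.

\paragraph{Many cliques versus one.}
Kothari, Vempala, Wein and Xu~\cite{KVWX} studied \emph{planted coloring}. In complemented form, $q$ disjoint cliques of size about $k=n/q$ cover all the vertices. This is the stochastic block model with many communities~\cite{CX} at edge densities $1$ and $1/2$. They gave low-degree evidence that recovery is hard for $k\ll\sqrt n$, and proved that a variant with some uncovered vertices is at least as hard as planted clique.

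One might take for granted that many cliques are no harder to find than one. But suppose we are handed an algorithm that finds a single planted clique of size $n^{0.49}$, and a planted coloring with classes of size $n^{0.499}$. We cannot erase the unwanted classes without finding them, and subsampling shrinks all classes alike. Nor can we expect the algorithm to overlook them, since they raise the edge count by $\Theta(k)$ standard deviations. If we remove this surplus evenly, each class is left with $\Theta(k^2)$ fewer outgoing edges than a planted clique should have, which is again atypical once $k\gg n^{1/3}$. As $k$ approaches $\sqrt n$, the counts of larger and larger subgraphs cause the same difficulty.

\paragraph{Proof strategy: hiding the other cliques.}
We leave the other cliques in the graph and hide them from the algorithm. Our main tool (Proposition~\ref{prop:row}) concerns the \emph{row} of a vertex, meaning the vector of its edge indicators. Unless planted colorings can be recovered, the row of a colored vertex looks to an efficient algorithm like a uniform row tilted by an explicit polynomial $1+\Phi$. We can cancel this tilt by mixing the vertex with an artificial one whose row has tilt $1-\Phi$.

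Doing so distorts the one class we wish to keep, because we do not know where it is. We repair the distortion by occasionally exchanging a vertex for one known to lie outside that class. The exchange rule is symmetric, so it has no effect on the other classes and acts only on the hidden one.

The resulting graph need not be close to a planted clique instance in total variation. However, if the clique algorithm fails on it, then that failure can itself be used to recover the coloring.

\paragraph{Summary of results.}
For every constant $\epsilon>0$, each of the following polynomial-time algorithms yields polynomial-time exact recovery of a planted coloring.
\begin{itemize}
\item An algorithm that \emph{finds one planted clique} of size $n^\kappa$, where $0<\kappa<1/2$, yields recovery whenever the classes have size at least $n^{\kappa+\epsilon}$. This is our main result.
\item An algorithm that \emph{refutes $q$-colorability} of $G(n,1/2)$ yields recovery of $q$ colors on $n^{1+\epsilon}$ vertices. It was noted in~\cite{KVWX} that no reduction between these two tasks was known.
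\item An algorithm that \emph{tests $q$ against $q+1$ planted colors} on $n$ vertices yields recovery of $q+1$ colors on $n^{1+\epsilon}$ vertices.
\end{itemize}

\section{Results}

Algorithms are randomized and know the model parameters. Their guarantees are assumed to hold for all large input sizes. A graph is a vector $Y$ of $\pm1$ edge indicators, and $Y^\alpha=\prod_{e\in\alpha}Y_e$ for an edge set $\alpha$. An edge is \emph{fair} if it is an independent uniform sign.

\subsection{Models}

\begin{definition}
In $\PC(n,K)$, a uniformly random set of $K$ out of $n$ vertices is a clique and all other edges are fair. In $\MC(N,q)$, each of $N$ vertices gets an independent uniform color from $[q]$, vertices of the same color are adjacent, and all other edges are fair. \emph{Exact recovery} means finding the partition into color classes with probability $1-o(1)$.
\end{definition}

\subsection{Recovery via planted clique}

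\begin{restatable}[Main theorem]{theorem}{thmmain}\label{thm:main}
Fix constants $0<\kappa<1/2$ and $\epsilon>0$. Suppose a polynomial-time algorithm finds the planted clique in $\PC(n,\lceil n^\kappa\rceil)$ with probability $\Omega(1)$. Then a polynomial-time algorithm achieves exact recovery in $\MC(N,q)$ whenever $N/q\ge N^{\kappa+\epsilon}$.
\end{restatable}

\begin{corollary}
Suppose that for every $\kappa\in(0,1/2)$, exact recovery in $\MC(N,\lfloor N^{1-\kappa}\rfloor)$ is impossible in polynomial time. Then for every $\kappa\in(0,1/2)$, no polynomial-time algorithm finds the clique in $\PC(n,\lceil n^\kappa\rceil)$ with probability $\Omega(1)$.
\end{corollary}

\begin{remark}
The clique algorithm is used as a black box, and the exponent of the running time depends on $\epsilon$. The theorem concerns the search version of planted clique. Hirahara and Shimizu~\cite{HS} relate that version to several decision versions. We do not address the opposite reduction, from planted clique to $\MC(N,q)$.
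\end{remark}

\subsection{Recovery via refutation and testing}

An algorithm \emph{refutes $q$-colorability} if it never outputs NO on a $q$-colorable graph, but outputs NO on $G(n,1/2)$ with probability $\Omega(1)$.

\begin{restatable}{theorem}{thmother}\label{thm:other}
Fix $\epsilon\in(0,1)$, let $q=q_n<n$, and let $N=\lceil n^{1+\epsilon}\rceil$.
\begin{itemize}
\item[(a)] If a polynomial-time algorithm refutes $q$-colorability of $G(n,1/2)$, then exact recovery in $\MC(N,q)$ is possible in polynomial time.
\item[(b)] If the acceptance probabilities of a polynomial-time algorithm on $\MC(n,q)$ and $\MC(n,q+1)$ differ by $\Omega(1)$, then exact recovery in $\MC(N,q+1)$ is possible in polynomial time.
\end{itemize}
\end{restatable}

The testing problem in (b) was introduced in~\cite{KVWX} as a proxy for recovery, since recovery solves it. Part (b) shows that this proxy loses nothing in the exponent. Reductions from learning to refutation were given in~\cite{Vad,KL}. They lose a polynomial factor in the amount of data, which is too much to preserve a threshold such as $\sqrt n$.

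\subsection{The row of a new vertex}\label{sec:rowstatement}

Fix a constant $\gamma>0$. From now on, $m\to\infty$ and
\begin{equation}\label{eq:params}
m^{1/2+\gamma}\le q\le m,\qquad m^{1+2\gamma}\le N\le m^{O(1)},\qquad \rho:=\sqrt m/q,\qquad d_0:=\lceil1/\gamma\rceil .
\end{equation}
Thus $1/q\le\rho\le m^{-\gamma}$ and $\rho^{d_0}\le1/q$. Implicit constants may depend on $\gamma$.

Let $Y\sim\MC(n',q)$ with $n'\le4m$, and add a \emph{root} vertex $b$ with row $R\in\{\pm1\}^{n'}$. Under $\PP$ the root is one more colored vertex. Under $\QQ$ its row is fair. We allow monomials $Y^\alpha$ to use edges at the root, and write $V(\alpha)$ for the set of non-root vertices touched by $\alpha$.

\begin{definition}
A \emph{core} is a connected graph $\beta$ that contains the root and stays connected when any one non-root vertex is deleted. Define
\[
\Phi=\sum_{\text{cores }\beta:\ 1\le|V(\beta)|\le d_0}q^{-|V(\beta)|}\,Y^\beta,\qquad L=1+\Phi .
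\]
\end{definition}

Call a function \emph{estimable} if it is the expected output of a polynomial-time algorithm with values in $[-1,1]$. A \emph{list} of functions or algorithms is always one that can be written down in polynomial time, with a common polynomial bound on the running times.

\begin{restatable}{proposition}{proprow}\label{prop:row}
Assume~\eqref{eq:params}. For every list of estimable functions $w(Y,R)$ there is a polynomial-time algorithm such that, for each large $m$, at least one of the following holds.
\begin{itemize}
\item[(i)] The algorithm recovers the classes with probability at least $1-1/N$, both in $\MC(N,q)$ and in $\MC(N,q+1)$.
\item[(ii)] Every $w$ in the list satisfies
\[
\big|\E_\PP[w]-\E_\QQ[wL]\big|=O\big(\|w\|_{L^2(\QQ)}/q+m^{-2}\big).
\]
\end{itemize}
\end{restatable}

The factor $1/q$ is essential. We will apply (ii) to $O(m)$ functions of typical norm $m^{-1/2}$, for a total error of $O(\sqrt m/q)=o(1)$.

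\paragraph{Relation to earlier work.}
Nagda and Raghavendra~\cite{NR}, building on~\cite{HS}, showed that low-degree polynomials are optimal efficient distinguishers for planted clique if that problem is hard. We borrow their idea of subtracting a low-degree polynomial and averaging over vertices to suppress what remains. Their null distribution has independent edges. Ours contains a planted coloring, so the low-order terms depend on unobserved colors and cannot simply be subtracted. Lemma~\ref{lem:remainder} shows that any significant such term left after subtraction leads to recovery. Our monomials are centered component by component, as in~\cite{CGGV}. Cores play the role of the $2$-connected graphs in the classical virial expansion.

\section{Vertex Expansions}

All our models have the following form. There are $O(m)$ vertices with independent labels, each a color or the \emph{blank} label $*$. Vertices of the same color are adjacent and all other edges are fair. There may be a root, whose label is fixed. Every other vertex takes any given color with probability at most $1/q$.

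For a set $A$ of non-root vertices, let $\E_A$ denote conditional expectation given the labels in $A$ and the edges among $A$ and the root. Functions of vertex sets that overlap only inside $A$ are conditionally independent given this information. Hence $\E_A\E_{A'}=\E_{A\cap A'}$, and every function has an orthogonal (Hoeffding) decomposition
\[
f=\sum_Af_A,\qquad f_A=\sum_{I\subseteq A}(-1)^{|A\setminus I|}\,\E_If .
\]
Here $f_A$ is orthogonal to every function that ignores some vertex of $A$, and $\|f_A\|\le\|\E_Af\|$. Unmarked norms are $2$-norms.

Suppose $\beta$ is connected and contains the root or a vertex of $A$. If $g$ is a function of the labels of its vertices with $|g|\le1$, then
\begin{equation}\label{eq:basic}
\big|\E_A[g\,Y^\beta]\big|\le q^{-|V(\beta)\setminus A|}.
\end{equation}
Indeed, a labeling contributes only if all unrevealed edges of $\beta$ are monochromatic. By connectivity, this determines the color of every vertex in $V(\beta)\setminus A$.

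\begin{lemma}\label{lem:moments}
Let $F=\sum_\beta c_\beta\phi_\beta$, where $\phi_\beta$ depends only on the root and on a set $V_\beta$ of between $1$ and $d_0$ other vertices. Suppose each set occurs $O(1)$ times and $|c_\beta|\le q^{-|V_\beta|}$.
\begin{itemize}
\item[(a)] If $|\E_A\phi_\beta|\le q^{-|V_\beta\setminus A|}$ for all $A$, then $\|F\|_p=O(\rho)$ for every fixed even $p$. In particular, $\E[(1+|F|)\One_{|F|>1/4}]=O(m^{-2})$.
\item[(b)] If $\|\E_A\phi_\beta\|\le\eta\, q^{-|V_\beta\setminus A|}$ for all nonempty $A\subseteq V_\beta$, then $\Var F=O(\eta^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), expand $\E F^p$. In each term, condition on the vertices that lie in at least two of the $p$ sets. The factors become independent, and we gain $1/q$ for each vertex lying in only one set. Now sum over the choices of vertices. A vertex in $t\ge2$ sets contributes $O(m)q^{-t}=O(\rho^t)$, and a vertex in one set contributes $O(m)q^{-2}=O(\rho)$. There are $O(1)$ intersection patterns, so $\E F^p=O(\rho^p)$. The tail bound follows by taking $p$ large.

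For (b), every nonempty $A$ has $\|F_A\|\le\sum_jO(m^j)q^{-|A|-j}\eta q^{-j}=O(\eta q^{-|A|})$. Sum the squares over $A$.
\end{proof}

Call a function \emph{local} if it is a sum of functions of $O(1)$ vertices each. Call it \emph{centered at $x$} if it has mean zero given everything but the label and edges of $x$.

\begin{lemma}\label{lem:influence}
Suppose the model and a function $f$ with $|f|\le1$ are invariant under permuting a vertex set $I$. If $e$ is local and centered at some $x\in I$, then $|\E[fe]|=O(\|e\|/\sqrt{|I|})$.
\end{lemma}

\begin{proof}
The components of $e$ are indexed by sets $A\ni x$ of size at most $D=O(1)$. The quantity $\sum_{A\ni x,\,|A|\le D}\|f_A\|^2$ is the same for all $x\in I$, and its sum over $x$ is at most $D$. Apply Cauchy--Schwarz.
\end{proof}

\paragraph{Sampling a tilted row.}
Let $\Psi=\pm\Phi$, which has mean zero over a fair row. To \emph{sample a row with tilt $1+\Psi$}, draw two fair rows $R,R'$. Output $R$ with probability $\frac12+\frac12(\Psi(R)-\Psi(R'))$, clipped to $[0,1]$, and otherwise output $R'$. Without clipping, the output would have density exactly $1+\Psi$. By Lemma~\ref{lem:moments}(a), in any of our models the clipping changes the expectation of a bounded function by $O(m^{-2})$.

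\section{Simulating a New Vertex}

In this section we prove the following.

\proprow*

\subsection{Proof overview}

We split $w$ into a constant-degree polynomial $P$ and a remainder $h$. For $P$, the inequality in (ii) is an unconditional calculation. For $h$, we estimate each low-order component $h_A$ by averaging over a slightly larger graph. If such a component is not tiny, it reveals information about the colors in $A$. We begin by showing that such information suffices for recovery.

\subsection{From tests to recovery}

A \emph{rooted test} for $\bar q$ colors receives a sample of $\MC(n_1,\bar q)$, where $m\le n_1=O(m^{1+\gamma})$, together with $r=O(1)$ rows in $\{\pm1\}^{n_1}$. Under a \emph{pattern} $\tau\in([\bar q]\cup\{*\})^r$, these are the rows of $r$ extra vertices with labels $\tau_1,\dots,\tau_r$. The \emph{gap} of the test is the largest difference between its acceptance probabilities under two patterns.

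\begin{lemma}\label{lem:amplify}
Fix $c>0$ and let $\bar q\in\{q,q+1\}$. For every list of polynomial-time rooted tests there is a polynomial-time algorithm with the following property. If some test has gap at least $c$ for $\bar q$ or $\bar q-1$ colors, then the algorithm recovers the classes of $\MC(N,\bar q)$ with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
A test for $\bar q-1$ colors gives one for $\bar q$ colors, with a loss of $o(1)$ in the gap. Triple $n_1$, add a row of color $\bar q$, and use only the first $n_1$ vertices where that row is $-1$. These vertices have independent uniform colors in $[\bar q-1]$.

So consider a test for $\bar q$ colors. Replacing labels by $*$ one at a time, we find a pattern $\tau$ and an index $i$ such that replacing the color $\tau_i$ by $*$ changes the acceptance probability by $\Omega(1)$.

Set aside $\lceil\log^2N\rceil$ disjoint blocks of $n_1$ vertices, which is $o(N)$ vertices in all. Fix a class $C$. By symmetry of the colors, we may assume it has color $\tau_i$. Guess distinct vertices outside the blocks with the colors prescribed by $\tau$, and use fair rows for its blank entries. Let $x\in C$ be the vertex guessed for index $i$.

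For any further vertex $x'$ outside the blocks, form the entrywise product of the rows of $x$ and $x'$. On the blocks, this product is distributed as a row of color $\tau_i$ if $x'\in C$, and as a fair row otherwise. Run the test on every block with this product as row $i$, and compare the number of acceptances with a guessed threshold. The runs are independent given the colors outside the blocks. So we decide whether $x'\in C$ with error probability $N^{-\omega(1)}$.

This finds all of $C$ outside the blocks and the guessed vertices. By Lemma~\ref{lem:classes}, the vertices adjacent or equal to every member of this set are exactly those of $C$. Now try all tests and all guesses, of which there are polynomially many. Keep the resulting sets that are cliques of size at least $0.9N/\bar q$. Every class is among them, and by Lemma~\ref{lem:classes} each of them lies in a class. Output the maximal ones.
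\end{proof}

By Lemma~\ref{lem:classes}, a proposed partition can be checked. We may therefore run several recovery algorithms and use whichever succeeds.

\subsection{Subtracting a polynomial}

Let $M=\lceil m^\gamma\rceil$ and $d=d_0+\lceil4/\gamma\rceil$. Under $\PP$ we may fix the color of the root to be $1$. Below, $\alpha$ ranges over edge sets with $|V(\alpha)|\le d$. Let $\alpha_0$ be the component of the root, possibly empty, and let $\alpha_1,\alpha_2,\dots$ be the other components. Define
\[
\bar Y^\alpha=Y^{\alpha_0}\prod_{i\ge1}\big(Y^{\alpha_i}-q^{1-|V(\alpha_i)|}\big).
\]
Each factor with $i\ge1$ has mean zero, so $\E_A\bar Y^\alpha=0$ unless every such $\alpha_i$ meets $A$. Applying~\eqref{eq:basic} to each component gives, under both $\PP$ and $\QQ$,
\begin{equation}\label{eq:centered}
|\E_A\bar Y^\alpha|=O\big(q^{-|V(\alpha)\setminus A|}\big).
\end{equation}
We write $f_A^\PP$ and $f_A^\QQ$ for the components of $f$ under the two laws.

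\begin{lemma}\label{lem:subtract}
For estimable $w$ there is $P=\sum_\alpha p_\alpha\bar Y^\alpha$ with $\|p\|=O(\|w\|_\QQ)$ such that $h=w-P$ has these properties.
\begin{itemize}
\item[(a)] For $|A|\le d$, the component $h_A^\QQ$ is $\QQ$-orthogonal to every function of the edges inside $A\cup\{b\}$.
\item[(b)] $\|h\|_\PP+\|h\|_\QQ=O(1)$.
\item[(c)] $h$ is polynomially bounded. It can be evaluated in polynomial time to any inverse-polynomial accuracy, with failure probability $2^{-m}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take any coefficient vector $p$. By~\eqref{eq:centered}, under either law,
\[
P_A=\sum_{V(\alpha)=A}p_\alpha Y^\alpha+r_A,\qquad
|r_A|=O\Big(\sum_{V(\alpha)\supseteq A}|p_\alpha|\,q^{-\max(1,|V(\alpha)\setminus A|)}\Big).
\]
Cauchy--Schwarz gives $\|r_A\|_\infty^2=O(\rho^2)\sum_{V(\alpha)\supseteq A}p_\alpha^2$. Hence $\sum_A\|r_A\|_\infty^2=O(\rho^2)\|p\|^2$, and in particular $\|P\|=O(\|p\|)$ under either law.

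Let $\Lambda f$ be the vector with entries $\E_\QQ[f^\QQ_{V(\alpha)}Y^\alpha]$, so that $\|\Lambda f\|=O(\|f\|_\QQ)$. Since $\E_\QQ[Y^\alpha Y^{\alpha'}]=O(1/q)$ for $\alpha\ne\alpha'$, the display gives $\|\Lambda P-p\|=O(\rho)\|p\|$. So the linear system $\Lambda P=\Lambda w$ is well conditioned, and its solution has $\|p\|=O(\|w\|_\QQ)$. This gives (b). It also gives (a), because $h^\QQ_A$ is automatically orthogonal to monomials that miss a vertex of $A$.

Each matrix entry of the system involves $O(1)$ vertices and can be computed exactly. The entries of $\Lambda w$ equal $\E_\QQ[w\cdot(Y^\alpha)^\QQ_{V(\alpha)}]$ and can be estimated by sampling labeled graphs. This gives (c).
\end{proof}

\subsection{Bounding the polynomial part}

\begin{lemma}\label{lem:poly}
For $P=\sum_\alpha p_\alpha\bar Y^\alpha$ we have $|\E_\PP[P]-\E_\QQ[PL]|=O(\|p\|/q)$.
\end{lemma}

\begin{proof}
Fix $\alpha$ and put $a=|V(\alpha)|$. We claim that $e_\alpha=\E_\PP[\bar Y^\alpha]-\E_\QQ[\bar Y^\alpha L]$ is $O(q^{-a-1})$ if $a\le d_0$, and $O(q^{-a})$ in any case. Then $\sum_\alpha e_\alpha^2=O(q^{-2}+\rho^{2d_0})=O(q^{-2})$, and Cauchy--Schwarz proves the lemma.

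We have $\E_\PP\bar Y^\alpha=q^{-a}$ if $\alpha=\alpha_0$, and $\E_\PP\bar Y^\alpha=0$ otherwise. Now consider a core $\beta$ in $L$, counting the constant term as the empty core. Let $A=V(\alpha)\cap V(\beta)$ and $j=|V(\beta)\setminus A|$. The contribution of $\beta$ to $\E_\QQ[\bar Y^\alpha L]$ is
\begin{equation}\label{eq:contribution}
q^{-|A|-j}\,\E_\QQ\big[\E_A\bar Y^\alpha\cdot\E_AY^\beta\big].
\end{equation}
By~\eqref{eq:basic} and~\eqref{eq:centered}, the integrand times the prefactor is $O(q^{-a-2j})$ pointwise. There are $O(m^j)$ cores with a given $j$. Two vertices of $A$ share a color with probability $O(1/q)$, so that event contributes $O(q^{-a-1})$ in total. It remains to evaluate~\eqref{eq:contribution} on the event that $A$ is \emph{rainbow}, meaning that its colors are distinct.

If $j\ge1$, take a component of $\beta-(A\cup\{b\})$. Either it is adjacent to the blank vertex $b$ or, as $\beta$ is a core, it is adjacent to two vertices of $A$. In both cases the edges touching it cannot all be monochromatic. So $\E_AY^\beta=0$.

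Let $j=0$. The edges inside $A\cup\{b\}$ are fair, and $\E_A\bar Y^\alpha$ involves only those belonging to $\alpha$. So the contribution vanishes unless $\beta\subseteq\alpha$. Then $\beta\subseteq\alpha_0$, any other component of $\alpha$ misses $A$, and we must have $\alpha=\alpha_0$. In this case the contribution is nonzero exactly when two conditions hold:
\begin{itemize}
\item $\beta$ is the subgraph of $\alpha$ induced on $A\cup\{b\}$;
\item each component of $\alpha-(A\cup\{b\})$ has exactly one neighbor in $A\cup\{b\}$, and that neighbor is not $b$.
\end{itemize}
These conditions force $A$ to be the set of vertices that cannot be separated from $b$ by deleting one other non-root vertex. They do hold when $\beta$ is the union of the blocks of $\alpha$ that contain $b$. So exactly one core qualifies, and it contributes $q^{-|A|}q^{-(a-|A|)}(1-O(1/q))$. If $a\le d_0$, this core appears in $L$. The claim follows.
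\end{proof}

\subsection{Bounding the remainder}

Let $h$ be as in Lemma~\ref{lem:subtract}, and set $W_j=\sum_{|A|=j}\big(\|h_A^\PP\|_\PP^2+\|h_A^\QQ\|_\QQ^2\big)$.

\begin{lemma}\label{lem:remainder}
There is a list of polynomial-time rooted tests for $q$ colors such that, if none has gap at least $1/2$, then $W_j=O(m^{-4})$ for all $j\le d_0$.
\end{lemma}

\begin{proof}
\emph{An estimator for $h_A$.} Fix $A\subseteq[n']$ with $|A|\le d$. Regard the $n'$ non-root arguments of $h$ as slots. In addition to the vertices of $A\cup\{b\}$, take $M$ new uniformly colored \emph{candidates} for every slot. For $I\subseteq A$, fill the slots of $I$ with the vertices of $I$, and every other slot with a random one of its candidates. Let $\widehat\E_Ih$ be the average of $h$ over the induced graphs so obtained. Put
\[
\hat h=\sum_{I\subseteq A}(-1)^{|A\setminus I|}\,\widehat\E_Ih .
\]
This statistic does not use the colors, and it is the same under $\PP$ and $\QQ$.

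Under $\DD\in\{\PP,\QQ\}$, expand $h=\sum_{A'}h^\DD_{A'}$. Since $\widehat\E_Ih^\DD_{A'}$ depends on $I$ only through $I\cap A'$, the terms with $A'\not\supseteq A$ cancel. For $A'\supseteq A$, the term $\widehat\E_Ih^\DD_{A'}$ is an average of $M^{|A'\setminus I|}$ copies of $h^\DD_{A'}$. All these copies, over all $A'$ and $I$, live on distinct vertex sets and so are orthogonal. The term with $I=A'=A$ is $h_A^\DD$. Hence $\E_\DD(\hat h-h^\DD_A)^2\le2^d\sigma_A^2$, where
\[
\sigma_A^2=\sum_{A'\supseteq A}M^{-\max(1,|A'\setminus A|)}\big(\|h^\PP_{A'}\|_\PP^2+\|h^\QQ_{A'}\|_\QQ^2\big).
\]

\emph{The tests.} Let $\eta=m^{-d-2}$. Our list has one test for each set $A$, each value $y$ of the edges inside $A\cup\{b\}$, and each threshold that is a multiple of $\eta/4$ in the polynomially bounded range of $\hat h$. The test takes the candidates from its input graph and treats its rows as those of $A\cup\{b\}$. It sets the edges inside $A\cup\{b\}$ to $y$, estimates $\hat h$ within $\eta/4$ by sampling, and compares the estimate with the threshold.

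For a pattern $\tau$ of labels on $A\cup\{b\}$ consistent with $y$, let $H(\tau,y)$ be the value of $h^\PP_A$ or $h_A^\QQ$, according to the label of $b$. Let $\delta(\tau,y)^2$ be the conditional mean of $(\hat h-H(\tau,y))^2$ given $(\tau,y)$. Let $\tau_0$ be a pattern with $A$ rainbow and $b$ blank, and put $g(y)=H(\tau_0,y)$. If no test has gap $1/2$, then
\begin{equation}\label{eq:close}
|H(\tau,y)-g(y)|\le3\delta(\tau,y)+3\delta(\tau_0,y)+\eta .
\end{equation}
Otherwise, by Chebyshev's inequality, some threshold would have gap at least $7/9-o(1)$ between $\tau$ and $\tau_0$.

\emph{A recursion.} By symmetry of the colors, $\delta(\tau_0,y)$ is the same for all choices of $\tau_0$. Under $\QQ$, the event that $A$ is rainbow and the inner edges equal $y$ has probability $\Omega(1)$. So $\delta(\tau_0,y)=O(\sigma_A)$. Squaring~\eqref{eq:close} and averaging now gives
\[
\|h_A^\DD-g\|_\DD^2=O(\sigma_A^2+\eta^2)\qquad\text{for }\DD\in\{\PP,\QQ\}.
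\]
By Lemma~\ref{lem:subtract}(a), $h_A^\QQ$ and $g$ are $\QQ$-orthogonal. So this bound holds for each of $\|h_A^\QQ\|^2_\QQ$ and $\|g\|_\QQ^2$. Since $\|g\|_\infty=O(\|g\|_\QQ)$, it holds for $\|h_A^\PP\|_\PP^2$ as well. Summing over $|A|=j\le d$,
\[
W_j=O\Big(M^{-1}W_j+\sum_{i>j}\binom ijM^{j-i}W_i+m^{-4}\Big).
\]
The first term can be absorbed into the left side. By Lemma~\ref{lem:subtract}(b), $\sum_iW_i=O(1)$, so the terms with $i>d$ total $O(M^{j-d-1})$. Downward induction from $j=d$ gives $W_j=O(M^{j-d-1}+m^{-4})$. For $j\le d_0$ this is $O(m^{-4})$.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Proposition~\ref{prop:row}]
Apply Lemma~\ref{lem:amplify} to the tests of Lemma~\ref{lem:remainder} for all $w$ in the list. If some test has gap at least $1/2$, we obtain (i). Otherwise $|\E_\PP h|\le\sqrt{W_0}=O(m^{-2})$. The polynomial $L$ has norm $O(1)$, and its components involve at most $d_0$ vertices, so also $|\E_\QQ[hL]|=O(m^{-2})$. Adding Lemma~\ref{lem:poly} gives (ii).
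\end{proof}

\section{Reducing to Planted Clique}

We now prove the main theorem.

\thmmain*

It is convenient to call the number of colors $q+1$. Decreasing $\epsilon$, we may assume $\kappa+\epsilon<1/2$. By Lemma~\ref{lem:classes}(d), we may assume $q+1\ge\sqrt N/\log N$. Set
\[
m=\lfloor N^{1-\epsilon/2}\rfloor,\qquad\gamma=\epsilon/8,\qquad K=\lceil(2m)^\kappa\rceil .
\]
Then~\eqref{eq:params} holds and $K=o(m/q)$. Let $\mathcal A$ be the given clique algorithm, with success probability at least $c>0$. We will hide the colors $1,\dots,q$ and use $\mathcal A$ to find vertices of color $q+1$.

\subsection{The procedure}

We maintain a graph on three disjoint sets: the \emph{active} set $U$, the \emph{reserve} $Z$, and the \emph{output} set $B$. Initially each has $m$ vertices. The input is the graph on $U\cup Z$, where the colors are uniform in $[q+1]$ on $U$ and uniform in $[q]$ on $Z$. The vertices of $B$ are new, and all their edges are fair.

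Repeat the following step $m$ times. Remove a uniformly random vertex $u$ from $U$ and a uniformly random vertex $z$ from $Z$. Then add a vertex $b$ to $B$ by one of three moves, chosen uniformly. Below, $U,Z,B$ denote the updated sets.
\begin{enumerate}
\item \emph{Transfer.} Take $b=u$, with its existing edges.
\item \emph{Decoy.} Take a new vertex $b$ with fair edges to $B$. Sample its row toward $U\cup Z$ with tilt $1-\Phi_b$, where $\Phi_b$ is the polynomial $\Phi$ with root $b$ and other vertices in $U\cup Z$.
\item \emph{Exchange.} Take a new vertex $b$ with all edges fair, including the edge to $z$. If $U\ne\emptyset$, pick $x\in U$ uniformly. For $y\in\{x,z\}$, compute
\begin{equation}\label{eq:score}
a_y=\frac{|U|}{|B|}\sum_{b'\in B}\ \sum_\beta q^{-|V(\beta)|}\,Y^\beta .
\end{equation}
The inner sum is over cores rooted at $b'$ with $|V(\beta)|\le d_0$ and $y\in V(\beta)\subseteq((U\cup Z)\setminus\{x\})\cup\{y\}$. Replace $x$ by $z$ in $U$ with probability $\frac12-a_x-a_z$, clipped to $[0,1]$.
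\end{enumerate}
Vertices left outside $U\cup Z\cup B$ at the end of a step are discarded.

After $m$ steps only $B$ remains, and it has $2m$ vertices. Relabel them at random, and choose an independent random order on them. For $t=0,\dots,2m$, make the edges at the first $t$ vertices fair and run $\mathcal A$. Output all $2m+1$ answers. The whole procedure takes polynomial time.

Let $S$ denote the set of vertices of color $q+1$ currently present. The procedure \emph{succeeds} if one of its answers is a $K$-subset of $S$.

\subsection{The ideal process}

We compare the procedure with a process that knows the colors and really erases them. Let $\theta=1/(q+1)$. For $J\subseteq U\cup B$, define the \emph{ideal law} $\mathcal I_J$ as follows. Each vertex of $J$ independently has color $q+1$ with probability $\theta$, and these vertices form $S$. The other vertices of $U\cup Z$ have uniform colors in $[q]$, and the other vertices of $B$ are blank. The initial state has law $\mathcal I_U$.

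The \emph{ideal step} differs from the actual step in three ways.
\begin{enumerate}
\item In a transfer with $u\notin S$, the vertex $u$ is made blank and its edges are made fair.
\item A decoy has a fair row.
\item An exchange is decided by an independent coin of bias $\frac12-\bar a$. Here $\bar a=\E[a_x+a_z\mid x\in S]$ if $x\in J$, and $\bar a=0$ otherwise.
\end{enumerate}
By Lemma~\ref{lem:cores}(a) below, $\bar a=o(1)$. A vertex leaves $J$ only when it is discarded. The random choices of vertices, moves and coins in the ideal process are independent of the graph. Given these choices, the state always has an ideal law.

\begin{lemma}\label{lem:ideal}
The ideal process succeeds with probability at least $c-o(1)$.
\end{lemma}

\begin{proof}
At most two vertices leave $J\cap U$ in each step. So each of the first $\lfloor m/4\rfloor$ steps transfers a vertex of $J$ with conditional probability at least $1/6$. With high probability, the final $B$ therefore contains at least $m/30$ vertices of $J$, and hence at least $K$ vertices of $S$. The final graph is a clique on $S$ with all other edges fair. At the first $t$ for which exactly $K$ vertices of $S$ are untouched, the input to $\mathcal A$ has law $\PC(2m,K)$.
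\end{proof}

\subsection{Bounding the cores that meet the clique twice}

We work under an ideal law, with $z$ an additional vertex of uniform color in $[q]$. For $b'\in B$, write
\[
\Phi_{b'}=\Phi_{b'}^0+\Phi_{b'}^1+\Phi_{b'}^{\ge2},
\]
splitting the cores according to $|V(\beta)\cap S|$. For $x\in S$, write $a_x=a_x^1+a_x'$. Here $a^1_x$ consists of the terms in which $x$ is the only vertex in $S$, counting the root $b'$ as well.

\begin{lemma}\label{lem:cores}
Let $b\in B$ be blank.
\begin{itemize}
\item[(a)] Each of $\Phi_b^0$, $\Phi_b^1$, $a_x$ and $a_z$ satisfies the conclusion of Lemma~\ref{lem:moments}(a). For $a_x$, this holds given any color of $x$.
\item[(b)] $\|\Phi_b^{\ge2}\|=O(1/q)$.
\item[(c)] $\Var(a'_x\mid x\in S)=O(1/q)$.
\item[(d)] Let $\zeta$ be the mean of $a_z$ over the color and edges of $z$. Then $\Var\zeta=O(1/q^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
In~\eqref{eq:score} we have $|U|\le|B|$, and each core has $|V(\beta)|$ vertices other than $y$. So we can apply Lemma~\ref{lem:moments} with $y$ as the root, and (a) follows from~\eqref{eq:basic}.

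For the other parts we use Lemma~\ref{lem:moments}(b). An edge between $S$ and its complement is fair. So a labeling contributes nothing to $\E_A[gY^\beta]$ if $\beta$ has such an edge that is not revealed.

For (b), let $\phi_\beta=Y^\beta\One\{|V(\beta)\cap S|\ge2\}$ and $A\subseteq V(\beta)$. Suppose $|A\cap S|\le1$, and delete $A\cap S$ from $\beta$. What remains is connected, and contains both $b\notin S$ and a vertex of $S\setminus A$. So it has an unrevealed edge leaving $S$, and $\E_A\phi_\beta=0$. Since $\Pr(|A\cap S|\ge2)=O(q^{-2})$, we may take $\eta=O(1/q)$. Finally, $\Phi_b^{\ge2}$ has mean zero.

For (c), take $x$ as the root. Let $\phi_\beta$ be $Y^\beta$ times the indicator that $\beta-x$ meets $S$. If $A$ is a nonempty set of vertices of $\beta-x$ that misses $S$, then the connected graph $\beta-x$ has an unrevealed edge leaving $S$. So $\E_A\phi_\beta=0$ unless $A$ meets $S$, and we may take $\eta=O(q^{-1/2})$.

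For (d), use no root, and let $\phi_\beta$ be the mean of $Y^\beta$ over $z$. The vertex $z$ is never in $A$, so~\eqref{eq:basic} supplies an extra factor $\eta=1/q$.
\end{proof}

\subsection{One step}

Fix a step. Let $f$ be the probability that the actual procedure succeeds, as a function of the state after this step and of $S$. It is invariant under relabelings that preserve $U,Z,B$.

Given $S$, let $Y$ be the graph on $(U\cup Z)\setminus S$, and let $R$ be the row toward it of a vertex $b\in B\setminus S$. Define
\begin{equation}\label{eq:w}
w(Y,R)=\E[f\mid Y,R,S]-\E[f\mid Y,S]
\end{equation}
under the ideal law. The edges being averaged over are fair or lie inside $S$, so $w$ is estimable. It is determined by the step and by the two numbers $|S\cap U|$ and $|S\cap B|$. These functions therefore form a list.

\begin{lemma}\label{lem:step}
Suppose Proposition~\ref{prop:row}(ii) holds for the list~\eqref{eq:w}. Starting from any ideal law, the expectations of $f$ after the actual step and after the ideal step differ by $O\big(1/(q\sqrt{|U|+1})\big)$.
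\end{lemma}

\begin{proof}
Condition on $u$ and $z$. Let $\E$ refer to the ideal law on the updated sets, with $J$ replaced by $J'=J\setminus\{u\}$ and with $b$ blank. Let $\Delta_1,\Delta_2,\Delta_3$ be the differences, actual minus ideal, for the three moves.

The $m$ initial vertices of $B$ are never in $J$. So by Lemma~\ref{lem:influence},
\begin{equation}\label{eq:binfluence}
|\E[fe]|=O(\|e\|/\sqrt m)\qquad\text{for local $e$ centered at $b$.}
\end{equation}

\emph{Transfer.} If $u$ has color $q+1$, the two steps agree. This event has probability at most $\theta$ and is independent of the rest of the state. Otherwise, given $S$, the difference is $\E_\PP w$.

The functions~\eqref{eq:w} for the different vertices of $B\setminus S$ are projections of $f$ onto mutually orthogonal subspaces, and they have equal norms. Hence $\|w\|_\QQ^2\le1/m$. Also $\E_\QQ[wL]=\E[f\Phi_b^0\mid S]$. We apply Proposition~\ref{prop:row}(ii), and use~\eqref{eq:binfluence} to drop a factor $1-O(\theta)$:
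\begin{equation}\label{eq:d1}
\Delta_1=\E[f\Phi_b^0]+O\big(1/(q\sqrt m)\big).
\end{equation}

\emph{Decoy.} By the definition of the sampler,
\begin{equation}\label{eq:d2}
\Delta_2=-\E[f\Phi_b]+O(m^{-2}).
\end{equation}

\emph{Exchange.} We claim that
\begin{equation}\label{eq:d3}
\Delta_3=\E[f\Phi_b^1]+O\big(1/(q\sqrt{|U|+1})\big).
\end{equation}
If $J'\cap U=\emptyset$, then $\Phi_b^1=0$, and the next paragraph shows $\Delta_3=0$.

Fix $x\in U$. Given $x\notin S$, the vertices $x$ and $z$ are exchangeable, and the probability of replacement is symmetric in them. So the vertex that ends up in $U$ has the same joint law with the rest of the graph as $x$ had. This holds in both steps, so only the event $x\in S$ contributes.

Let $x\in J'\cap U$. Write $f^{(x)}$ or $f^{(z)}$ for the value of $f$ when $x$ or $z$ is kept. Let $\mathcal G$ consist of all labels and edges not involving $x$ or $z$. Put $\xi=\E[a_x\mid\mathcal G,x\in S]$, and recall that $\zeta=\E[a_z\mid\mathcal G]$. Up to a clipping error of $O(m^{-2})$, the difference for this $x$ is
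\begin{align*}
&\theta\,\E\big[(a_x+a_z-\bar a)(f^{(x)}-f^{(z)})\,\big|\,x\in S\big]\\
&\qquad=\theta\,\E\big[(a_x+\zeta-\bar a)f^{(x)}\,\big|\,x\in S\big]-\theta\,\E\big[(\xi+a_z-\bar a)f^{(z)}\big].
\end{align*}
The vertex $z$ is distributed as $x$ given $x\notin S$, and $\theta/(1-\theta)=1/q$. So this equals $\E[fe_x]$, where
\[
e_x=\One_{x\in S}\,(a_x+\zeta-\bar a)-\tfrac1q\One_{x\notin S}\,(a_x+\xi-\bar a).
\]
The function $e_x$ is local. It is centered at $x$, since each of its two terms has conditional mean $\theta(\xi+\zeta-\bar a)$. The function $\One_{x\in S}a_x^1$ is also local and centered at $x$, since each of its monomials contains a fair edge at $x$.

Given $x\in S$, the variable $a_x'+\zeta-\bar a$ has mean zero, and it has variance $O(1/q)$ by Lemma~\ref{lem:cores}(c,d). Together with Lemma~\ref{lem:cores}(a), this gives
\[
\|e_x-\One_{x\in S}\,a_x^1\|^2=\theta\cdot O(1/q)+O(1/q^2)=O(1/q^2).
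\]
Apply Lemma~\ref{lem:influence} with $I=J'\cap U$ and average over $x$. Up to the error allowed in~\eqref{eq:d3}, $\Delta_3$ equals
\[
\frac1{|U|}\,\E\Big[f\sum_{x\in S\cap U}a_x^1\Big]
=\frac1{|B|}\,\E\Big[f\sum_{b'\in B\setminus S}\Phi^1_{b'}\Big]
=\E\Big[f\Big(1-\frac{|B\cap S|}{|B|}\Big)\Phi_b^1\Big].
\]
The last equality holds because, given $S$, the vertices of $B\setminus S$ are exchangeable. The variable $|B\cap S|$ is binomial with mean at most $m/q$, so $|B\cap S|/|B|$ has $4$-norm $O(1/q)$. By~\eqref{eq:binfluence} and Lemma~\ref{lem:cores}(a), dropping this term costs $O(1/(q\sqrt m))$. This proves~\eqref{eq:d3}.

\emph{Cancellation.} The main terms of~\eqref{eq:d1}, \eqref{eq:d2} and~\eqref{eq:d3} sum to
\[
\E\big[f\,(\Phi_b^0-\Phi_b+\Phi_b^1)\big]=-\E\big[f\,\Phi_b^{\ge2}\big].
\]
By~\eqref{eq:binfluence} and Lemma~\ref{lem:cores}(b), this is $O(1/(q\sqrt m))$.
\end{proof}

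\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:row} to the list~\eqref{eq:w}. In case (i), its algorithm recovers the classes of $\MC(N,q+1)$.

In case (ii), consider the hybrids that run $i$ ideal steps followed by $m-i$ actual steps. By Lemma~\ref{lem:step}, the success probabilities of the first and last hybrids differ by
\[
\sum_{j=1}^mO\Big(\frac1{q\sqrt j}\Big)=O(\sqrt m/q)=o(1).
\]
By Lemma~\ref{lem:ideal}, the actual procedure succeeds with probability at least $c-o(1)$.

This gives a rooted test for $q+1$ colors, with $4m$ vertices and two rows. Let $U$ be the first $m$ vertices. Let $Z$ be the first $m$ of the others at which the first row is $-1$, and reject if there are too few. Run the procedure. Accept if some answer consists of $K$ input vertices on which the second row is all $+1$.

Under the pattern $(q+1,q+1)$, the set $Z$ exists with high probability and the procedure's input has the required law. So the test accepts with probability at least $c-o(1)$. Under $(q+1,*)$, it accepts with probability at most $(2m+1)2^{-K}=o(1)$. Lemma~\ref{lem:amplify} now gives a second algorithm that recovers the classes of $\MC(N,q+1)$. Running both algorithms proves the theorem.
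\end{proof}

\section{Reducing to Refutation and Testing}

It remains to prove the following.

\thmother*

Take $m=n$ and $\gamma=\epsilon/4$. If $q<n^{1/2+\gamma}$, then Lemma~\ref{lem:classes}(d) already gives recovery. So we may assume~\eqref{eq:params}, both for $q$ and for $q+1$.

\subsection{Exposing one vertex at a time}

Reveal at most $4m$ vertices of a planted $q$-coloring in order. Let $F_i$ be the probability that some polynomial-time procedure accepts, given the graph on the first $i$ vertices and any coins tossed so far. Put $D_i=F_i-F_{i-1}$. Let $\QQ_i$ be the law in which the first $i-1$ vertices are colored and vertex $i$ has a fair row. Let $L$ be rooted at vertex $i$, and put $v_i=\E_{\QQ_i}D_i^2$.

After averaging over the coins, $D_i$ and $F_i^2-F_{i-1}^2$ are estimable. For the squares, run the procedure twice independently.

\begin{lemma}\label{lem:expose}
Suppose Proposition~\ref{prop:row}(ii) holds for these functions. Suppose also that
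\begin{equation}\label{eq:fair}
\big|\E_{\QQ_i}[gD_iL]\big|=O\big(\sqrt{v_i}/q+m^{-2}\big)\qquad\text{for }g\in\{1,F_{i-1}\}.
\end{equation}
Then $|\E F_i-\E F_0|=O(\rho)$ for all $i$.
\end{lemma}

\begin{proof}
We have $F_i^2-F_{i-1}^2=D_i^2+2F_{i-1}D_i$, and its absolute value is at most $2|D_i|$. By Lemma~\ref{lem:moments}(a), $\E_{\QQ_i}[D_i^2L]\ge v_i/2-O(m^{-2})$. The hypotheses therefore give
\[
\E[F_i^2-F_{i-1}^2]\ge v_i/2-O(\sqrt{v_i}/q+m^{-2})\ge v_i/4-O(q^{-2}).
\]
The left side telescopes, so $\sum_iv_i=O(1)$. The hypotheses also give $|\E D_i|=O(\sqrt{v_i}/q+m^{-2})$. Sum over $i$ and apply Cauchy--Schwarz.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
In each part we show that case (ii) of Proposition~\ref{prop:row} leads to a contradiction.

(a) After complementing its input, the refuter never outputs NO on a graph that can be partitioned into $q$ cliques. Reveal $4n$ vertices, and select some of them until $n$ have been selected. Vertex $i$ is selected with probability $1/(2L)$ if $|L-1|\le1/2$, and with probability $1/2$ otherwise. Let $F_i$ be the probability that the refuter outputs NO on the graph selected so far, padded to $n$ vertices with fair edges. Then $F_0=\Omega(1)$.

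We have $D_i=0$ unless vertex $i$ is selected. The selection probability times $L$ equals $1/2$, apart from an error of $O(m^{-2})$ in $L^1(\QQ_i)$. Moreover, selecting a vertex with a fair row leaves $F$ unchanged on average. So~\eqref{eq:fair} holds, and Lemma~\ref{lem:expose} gives $\E F_{4n}=\Omega(1)$.

Until $n$ vertices have been selected, each is selected with probability at least $1/3$. So with high probability we reach $n$. The selected graph is then a union of at most $q$ cliques together with further edges, and $F_{4n}=0$. This is a contradiction.

(b) Let $F_i$ be the acceptance probability of the given algorithm when the first $i$ vertices are completed to $n$, one vertex at a time, by sampling rows with tilt $L$. Here $L$ is the polynomial for $q$ colors. Let $L'$ be the polynomial for $q+1$ colors.

Whether the revealed graph has $q$ or $q+1$ colors, the definition of $F_i$ gives $\E_{\QQ_i}[gD_iL]=O(m^{-2})$. The coefficients of $L'-L$ are $O(q^{-|V(\beta)|-1})$, so $\|L'-L\|=O(1/q)$ by Lemma~\ref{lem:moments}(a). Hence~\eqref{eq:fair} holds for $q$ colors with $L$, and for $q+1$ colors with $L'$.

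If case (ii) held for both numbers of colors, both acceptance probabilities would be $F_0+O(\rho)$, a contradiction. So case (i) holds for one of them. Either way, it gives recovery in $\MC(N,q+1)$.
\end{proof}

\appendix

\section{Large cliques lie in color classes}

The following facts are routine. The argument for (c) follows~\cite[Appendix~A]{KVWX}.

\begin{lemma}\label{lem:classes}
Let $k=N/\bar q\ge N^{\Omega(1)}$, and fix a set $X$ of $o(N)$ vertices. With probability $1-N^{-\omega(1)}$, the following hold in $\MC(N,\bar q)$.
\begin{itemize}
\item[(a)] Every class has at most $1.1k$ vertices, and at least $0.9k$ of them lie outside $X$.
\item[(b)] Every vertex has at most $0.6k$ neighbors in each class other than its own.
\item[(c)] Every clique with at least $0.9k$ vertices lies inside one class.
\item[(d)] If $k\ge\sqrt N\log N$, then two vertices $x,y$ have the same color exactly when $\sum_{z\ne x,y}Y_{xz}Y_{yz}\ge k/2$.
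\end{itemize}
In particular, the only partition into $\bar q$ cliques of size at least $0.9k$ is the planted one.
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from Chernoff bounds. In (d), the terms are independent given the colors. Their total mean is the class size minus $2$ if the colors agree, and zero otherwise. So Hoeffding's inequality applies.

For (c), let $t=\lceil\log^2N\rceil$. Except with probability $N^{2t}2^{-t^2}$, no two $t$-sets without a common color are completely joined. A clique with at least $3t$ vertices then has fewer than $t$ vertices outside its most common color. Otherwise its colors could be split into two groups, each covering at least $t$ of its vertices. A clique of size at least $0.9k$ thus has more than $0.6k$ vertices in one class, and by (b) it has no others.
\end{proof}

\end{document}
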